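# A Note on "Robust Machine Learning Algorithms for Text Analysis": The Continuity Lemma

Claude

*Autonomous unpublished manuscript*

## A: WHEN $\underline{\lambda}^*$, $\overline{\lambda}^*$ ARE CONTINUOUS

Fix $1<K\le\min\{V,D\}$. Write $\Gamma_K$ for the compact set of pairs $(B,\Theta)$ of column stochastic matrices of sizes $V\times K$ and $K\times D$, and $\mathcal S$ for the set of their products. Let $F(P)$ be the set of pairs in $\Gamma_K$ with $B\Theta=P$, and let $F^+(P)\subseteq F(P)$ consist of those with no zero entry. For $\lambda:\Gamma_K\to\mathbb R$ continuous, define on $\mathcal S$

$$\underline{\lambda}^*(P)\equiv\min_{F(P)}\lambda,\qquad \overline{\lambda}^*(P)\equiv\max_{F(P)}\lambda .$$

Lemma 1 in the supplement to Ke, Montiel Olea, and Nesbit (2024), henceforth KMN, asserts that both bounds are continuous at every $P_0\in\mathcal S$ of rank $K$.[^1] **That assertion is false, so it cannot be proved at full strength.** Section B refutes it for every $(V,D,K)$ except $V=K=2$. We give a short proof of the following corrected version, which includes that remaining case.

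[^1]: The lemma calls the rank $K_0$, and its proof takes $K_0=K$. A reading that also allows $K_0<K$ is stronger, and so is false as well.

**THEOREM 1.** *Let $\lambda$ be continuous and let $P_0\in\mathcal S$ have rank $K$.*

*(a) Suppose $F^+(P_0)\neq\emptyset$. Then $\underline{\lambda}^*$ is continuous at $P_0$ if and only if $\underline{\lambda}^*(P_0)=\inf_{F^+(P_0)}\lambda$. The same holds for $\overline{\lambda}^*$ with $\sup$ in place of $\inf$.*

*(b) There is a Lebesgue null set $N\subset\Gamma_K$, not depending on $\lambda$, such that both bounds are continuous at $B_0\Theta_0$ for every $(B_0,\Theta_0)\in\Gamma_K\setminus N$.*

*(c) If $K=2$ and $P_0$ has no zero row, both bounds are continuous at $P_0$. In particular, the lemma of KMN holds as stated when $V=K=2$.*

Lebesgue measure is taken on the affine space $\mathcal A\supset\Gamma_K$ of pairs of real matrices with unit column sums. By (b), continuity holds with probability one under any prior with a density, including the Dirichlet priors of KMN.

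PROOF. Replacing $\lambda$ by $-\lambda$ exchanges the bounds up to sign, so we treat only $\underline{\lambda}^*$. Let $P_m\to P_0$ in $\mathcal S$.

LOWER SEMICONTINUITY: Choose a minimizer of $\lambda$ in each $F(P_m)$. Every subsequence of these minimizers has a limit point, and that point lies in $F(P_0)$. Hence

$$\liminf_m\underline{\lambda}^*(P_m)\ge\underline{\lambda}^*(P_0).\tag{1}$$

SUFFICIENCY IN (a): Take $(B_0,\Theta_0)\in F^+(P_0)$. Both factors have rank $K$, so $\Theta_0A=\mathbb I_K$ for some matrix $A$. Set

$$B_m\equiv P_mA,\qquad \Theta_m\equiv(B_m'B_m)^{-1}B_m'P_m.\tag{2}$$

Then $B_m\to B_0$. Thus $B_m$ has rank $K$ for large $m$, and $\Theta_m\to\Theta_0$. The column space of $B_m$ lies in that of $P_m$, which has dimension at most $K$. The two spaces therefore coincide, and $B_m\Theta_m=P_m$. Writing $\mathbf 1$ for a vector of ones,

$$\mathbf 1'B_m=\mathbf 1'A=\mathbf 1'\Theta_0A=\mathbf 1',\qquad \mathbf 1'\Theta_m=\mathbf 1'B_m\Theta_m=\mathbf 1'P_m=\mathbf 1'.$$

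All entries have positive limits, so $(B_m,\Theta_m)\in F(P_m)$ for large $m$. Since $(B_0,\Theta_0)$ was arbitrary,

$$\limsup_m\underline{\lambda}^*(P_m)\le\inf_{F^+(P_0)}\lambda.\tag{3}$$

Inequalities (1) and (3) prove sufficiency.

NECESSITY IN (a): For $t\in\mathbb R$ let

$$L^n_t\equiv e^{-t}\,\mathbb I_n+(1-e^{-t})\,\mathbf 1\mathbf 1'/n .$$

These matrices have unit column sums, satisfy $L^n_sL^n_t=L^n_{s+t}$, and have positive entries when $t>0$. Put

$$g_t(B,\Theta)\equiv(L^V_tB,\ \Theta L^D_t),\qquad P[t]\equiv L^V_tPL^D_t.$$

If $P$ has rank $K$ and $(B,\Theta)\in F(P)$, then $B$ has no zero column and $\Theta$ has no zero row. Consequently

$$g_tF(P)\subseteq F^+(P[t])\quad\text{for all }t>0.\tag{4}$$

Now take $P_m=P_0[-1/m]$. These matrices converge to $P_0$ and have rank $K$ and unit column sums. Construction (2) used nothing else about $P_m$, so it shows that $P_m\in\mathcal S$ for large $m$.

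Let $\gamma_m$ minimize $\lambda$ on $F(P_m)$. By (4), $g_{1/m}\gamma_m\in F^+(P_0)$. Also $g_{1/m}\gamma_m-\gamma_m\to0$, and $\lambda$ is uniformly continuous. Therefore

$$\liminf_m\underline{\lambda}^*(P_m)\ge\inf_{F^+(P_0)}\lambda\ge\underline{\lambda}^*(P_0),$$

and continuity at $P_0$ forces equality.

ALMOST EVERY PARAMETER: For an open ball $U\subset\mathcal A$ with rational center and radius, let $N_U$ be the set of pairs in $\mathcal A$ whose product $P$ has rank $K$ and satisfies

$$F(P)\cap U\ne\emptyset,\qquad F^+(P)\cap U=\emptyset.$$

This set is Borel. Indeed, $\Gamma_K\cap U$ and its subset of positive pairs are $\sigma$-compact, and hence so are their images under multiplication.

Suppose $\gamma\in N_U$ has product $P$, and pick $\eta\in F(P)\cap U$. By (4), $g_t\eta\in F^+(P[t])\cap U$ for all small $t>0$, so $g_t\gamma\notin N_U$ for those $t$. Since $g_sg_t=g_{s+t}$, it follows that for any $\gamma\in\mathcal A$, each point of $\{t:g_t\gamma\in N_U\}$ is the left endpoint of an open interval that misses this set. These intervals are disjoint, so the set is countable. Tonelli's theorem gives

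$$\int_{\mathbb R}\mathrm{Leb}(g_{-t}N_U)\,dt=\int_{\mathcal A}\mathrm{Leb}\{t:g_t\gamma\in N_U\}\,d\gamma=0 .$$

Hence $g_{-t}N_U$ is null for some $t$. As $g_t$ is an affine bijection of $\mathcal A$, the set $N_U$ is null.

The pairs whose product has rank below $K$ also form a null set, because they are zeros of the nonzero polynomial $\det(B'B)\det(\Theta\Theta')$. Let $N$ consist of the points of $\Gamma_K$ that lie in this set or in one of the countably many $N_U$. For $(B_0,\Theta_0)\in\Gamma_K\setminus N$, the set $F^+(B_0\Theta_0)$ is dense in $F(B_0\Theta_0)$. So (a) applies for every $\lambda$, which proves (b).

TWO TOPICS: Choose linearly independent columns $P_0^i,P_0^j$. For $P\in\mathcal S$ near $P_0$, put $c=(P^i+P^j)/2$ and $w=P^j-P^i$. The chosen columns span the column space of $P_0$, which has no zero row. Hence $c$ has positive entries for $P$ near $P_0$.

The vectors with unit sum in the column space of $P$ are $c+tw$, $t\in\mathbb R$. Column $d$ of $P$ corresponds to $t_d=w'(P^d-c)/w'w$. The vector $c+tw$ is nonnegative exactly when $l\le t\le u$, where

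$$l=-1\big/\max_v(w_v/c_v),\qquad u=1\big/\max_v(-w_v/c_v).$$

Both maxima are positive, since $w\ne0$ sums to zero. Any left factor $B$ has the same column space as $P$. So, up to exchanging the topics, $F(P)$ consists of the pairs

$$B=[\,c+aw,\ c+bw\,],\qquad \Theta^d=\frac{(b-t_d,\ t_d-a)'}{b-a},$$

with $a\in[l,\min_dt_d]$ and $b\in[\max_dt_d,u]$. Here $b-a\ge t_j-t_i=1$.

Both intervals are nonempty, and their endpoints are continuous in $P$, as are $c$, $w$ and the $t_d$. Every element of $F(P_0)$, and in particular a minimizer of $\lambda$, is therefore a limit of elements of $F(P_m)$. Together with (1), this proves continuity. When $V=2$, a matrix of rank two has no zero row, which gives the last sentence of (c). □

## B: RANK $K$ DOES NOT IMPLY CONTINUITY

This section shows that a restriction on $P_0$ is unavoidable. We use the Herfindahl index of the first document, $H(B,\Theta)=\sum_k\theta_{k,1}^2$, which is the functional in the examples of KMN.

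**Claim 1:** *Unless $V=K=2$, there is a matrix $P_0\in\mathcal S$ of rank $K$ at which $\underline H^*$ is discontinuous.*

PROOF. Throughout, $0\le\epsilon<1/3$.

TWO TOPICS AND THREE WORDS: Add a third word to the example in Appendix D of KMN:

$$P_\epsilon=\begin{bmatrix}1/3&2/3-\epsilon\\2/3&1/3\\0&\epsilon\end{bmatrix},\qquad 
P_0=\begin{bmatrix}0&2/3\\1&1/3\\0&0\end{bmatrix}\begin{bmatrix}1/2&0\\1/2&1\end{bmatrix}.\tag{5}$$

Each $P_\epsilon=P_\epsilon\mathbb I_2$ belongs to $\mathcal S$ and has rank two. The displayed factorization gives $\underline H^*(P_0)\le1/2$.

Let $\epsilon>0$. If document 1 put positive weight on both topics, neither topic could contain word 3. But document 2 contains that word. So document 1 uses a single topic, and $\underline H^*(P_\epsilon)=1$.

THREE TOPICS AND THREE WORDS: Let

$$P_\epsilon=\begin{bmatrix}0&1/2&\epsilon\\3/4&0&1-\epsilon\\1/4&1/2&0\end{bmatrix},\qquad
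P_0=\begin{bmatrix}0&1/2&0\\1/2&0&1\\1/2&1/2&0\end{bmatrix}\begin{bmatrix}1/2&0&0\\0&1&0\\1/2&0&1\end{bmatrix}.\tag{6}$$

Here $P_\epsilon\in\mathcal S$ has determinant $(1+2\epsilon)/8\neq0$, and again $\underline H^*(P_0)\le1/2$.

Let $\epsilon>0$ and $(B,\Theta)\in F(P_\epsilon)$. Write $S_v$ for the support of row $v$ of $B$, and $T_d$ for the support of column $d$ of $\Theta$. Then $S_v\cap T_d=\emptyset$ if and only if $v=d$, so no $T_d$ is contained in another. Three pairwise incomparable subsets of $\{1,2,3\}$ are either the three singletons or the three pairs.

In the first case, $\Theta$ is a permutation matrix and $H=1$. In the second, the $S_v$ are distinct singletons, so $B$ is a permutation matrix and $H=(3/4)^2+(1/4)^2=5/8$. Thus $\underline H^*(P_\epsilon)\ge5/8$.

OTHER DIMENSIONS: Use (5) and $r=2$ if $K=2$, and use (6) and $r=3$ if $K\ge3$. Form the block diagonal matrix with blocks $P_\epsilon$ and $\mathbb I_{K-r}$. Append zero rows and copies of the last column until the size is $V\times D$. The result has rank $K$ and belongs to $\mathcal S$, since its $K$ distinct columns can serve as topics. At $\epsilon=0$, the displayed factorization extends blockwise to one with $H=1/2$.

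Consider any factorization for $\epsilon>0$. Each of the $K-r$ documents from the identity block needs a topic concentrated on its own word. The first $r$ documents cannot use those topics. They have rank $r$, so they use all of the remaining $r$ topics, which must then be supported on the first three words. This yields a factorization of $P_\epsilon$ with the same value of $H$, and so $H\ge5/8$. □

## C: POSITIVE ENTRIES DO NOT RESTORE CONTINUITY

The matrices in Section B have zero entries. This section shows that the criterion in Theorem 1(a) can fail even when $P_0$ is generated by strictly positive parameters.

Let $V=K=3$ and $D=6$. Take $B_0=(\mathbf 1\mathbf 1'-\mathbb I_3)/2$, and let the columns of $\Theta_0$ be the six permutations of $(0,1/3,2/3)'$. The columns of $P_0=B_0\Theta_0$ are the six permutations of $(1/2,1/3,1/6)'$, and $P_0$ has rank three.

**Claim 2:** *The set $F^+(P_0)$ is nonempty, but its closure does not contain $(B_0,\Theta_0)$.*

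PROOF. For small $t>0$, the pair $(L^3_t,\ L^3_{-t}P_0)$ lies in $F^+(P_0)$.

Now take any $(B,\Theta)\in F^+(P_0)$. Define $X=B^{-1}B_0-\mathbb I_3$ and $Q=(\mathbb I_3+X)^{-1}$. The columns of $X$ sum to zero and those of $Q$ sum to one. Moreover,

$$\Theta=(\mathbb I_3+X)\Theta_0,\qquad B=B_0Q=(\mathbf 1\mathbf 1'-Q)/2 .$$

Since $\operatorname{tr}B>0$, we have $\operatorname{tr}Q<3$.

Let $x,y$ be the off-diagonal entries in row $k$ of $X$. Positivity of $\Theta$, in the two columns where row $k$ of $\Theta_0$ vanishes, gives $p\equiv x+2y>0$ and $q\equiv2x+y>0$. Hence

$$|x|+|y|=\frac{|2q-p|+|2p-q|}{3}\le p+q=3(x+y).$$

Let $s$ be the sum of the off-diagonal entries of $X$, so that $s=-\operatorname{tr}X>0$. Their absolute values sum to at most $3s$. Because the column sums vanish, $\|X\|\equiv\sum_{i,j}|X_{ij}|\le6s$. This norm is submultiplicative and bounds the trace. If $s<1/42$, the expansion $Q=\sum_{n\ge0}(-X)^n$ gives

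$$\operatorname{tr}Q\ge3+s-\frac{36s^2}{1-6s}>3,$$

a contradiction. So $s\ge1/42$ throughout $F^+(P_0)$, whereas $s\to0$ as $B\to B_0$. □

Let $\lambda$ be the distance to the nearest relabeling of the topics of $(B_0,\Theta_0)$. This functional is continuous and does not depend on topic labels. Since $F^+(P_0)$ is invariant under relabeling, Claim 2 gives $\underline{\lambda}^*(P_0)=0<\inf_{F^+(P_0)}\lambda$. By Theorem 1(a), $\underline{\lambda}^*$ is discontinuous at $P_0$.

## D: RELATION TO EARLIER WORK

### D.1 *The argument of KMN*

The compactness step (1) and the use of least squares for $\Theta_m$ come from KMN. They build both factors column by column, using constrained projections designed to preserve every zero of $(B_0,\Theta_0)$. Formula (2) replaces both constructions. It needs no selection matrices, Lagrange multipliers, auxiliary factorizations of $P_m$, or renormalization.

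Section B exposes two invalid steps in their proof, which we describe in their notation.

First, the limit of $\beta^j_m$ is taken through the inverse of a matrix that may become singular. In (5), with $B_m^*=P_\epsilon$, the constraint matrix for topic 2 is $(0,\epsilon)$. The normalized projection is $(1/3,2/3,0)'$ for every $\epsilon>0$, so it does not approach $(2/3,1/3,0)'$.

Second, the identity $B_m^{aux}\Theta_m^{j\,aux}=P_m^j$ requires $P_m^j$ to lie in the span of the selected topics, and nothing ensures this. In (6) their construction gives $B_m=B_0$. For $j=3$ the identity then reads $(0,1,0)'=(\epsilon,1-\epsilon,0)'$.

### D.2 *Stability of optimization problems*

The idea that stability depends on approximating feasible points by strictly feasible ones goes back at least to Evans and Gould (1970). Theorem 1(a) is a result of that type.

Daniilidis and Pang (2011) prove that a closed-valued semialgebraic correspondence is continuous outside a lower-dimensional subset of its domain. Part (b) could also be deduced from their theorem. The direct proof above uses no semialgebraic geometry. It combines (4) with the classical fact that a set of reals whose points are all isolated from the right is countable.

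Theorem 1 gives no criterion at matrices with $F^+(P_0)=\emptyset$, beyond those covered by (c). The parameters that generate such matrices lie in the null set $N$.

### D.3 *Geometry of nonnegative factorizations*

The description of rank two factorizations by two intervals is classical; see Lawton and Sylvestre (1971). The support argument for (6) reproves the known fact that a $3\times3$ matrix with that zero pattern is prime in the sense of Richman and Schneider (1974).

Mond, Smith, and van Straten (2003) study $F(P)$ as a space of simplices nested between two polytopes, including isolated triangles like the one in Section C. Kubjas, Robeva, and Sturmfels (2015) and Eggermont, Horobeţ, and Kubjas (2016) connect isolated factorizations to the boundary of the model. The link between positive factorizations and the interior of the model, which underlies (2), also belongs to this literature. The proof of Claim 2 is an explicit instance of the principle of Krone and Kubjas (2021) that infinitesimal rigidity implies local rigidity. We are not aware of an earlier correction to the lemma of KMN.
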